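# A Short Proof that Continuous Generative Networks Cannot Fit Disconnected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Image data often lie on several disjoint sets, while a generative network is a continuous function on a connected latent space. Luzi, Balestriero, and Baraniuk stated that such a network must produce samples outside the data with positive probability. We show that this holds exactly when the network has not collapsed into one component of the data. The proof has a single step: the error event is the overlap of two open sets that cover the latent space. Earlier proofs pass through lemmas on the connectedness of the data, the image of the network, or the support of its distribution. Ours uses none of these. It needs two facts about the latent space, and we show that both are necessary.

## 1 Introduction

Generative adversarial networks (GANs) [1] and variational autoencoders [2] create samples by passing a random latent vector through a neural network. We consider data that fall into separate classes, such as pictures of bicycles and pictures of owls. A network that can draw both must pass from one to the other as its input moves, and along the way it should draw something that is neither.

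Luzi, Balestriero, and Baraniuk [3] make this their main theorem: under a disconnected data model, a sample misses the data with positive probability. As printed, the statement has an exception. A constant network whose value is a data point never misses the data, and neither does any network that stays in one component. We prove the conclusion for every other continuous network, that is, in every case where it is true.

Several proofs of this obstruction are known [3, 5, 6, 7]. Each first establishes that some auxiliary set is connected or disconnected, and then converts this into a statement about probability. We work with the error event directly. A sample misses the data when it misses the first component and also misses the remaining ones. These two conditions define open sets that cover the latent space, so the sets overlap.

The shortest earlier proof that we know [7] is already only a few lines long, so the saving is modest: we remove its two auxiliary lemmas and its argument by contradiction. The obstruction itself is known, and our tools are textbook ones.

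Our contributions are the following:

- We prove the main theorem of [3] in exact form, with no intermediate lemma, and deduce that the data distribution cannot be learned exactly (Section 3.2).
- We compare the proof with earlier ones, and show that the two facts it uses are both consequences of the theorem (Section 3.3).
- We show that the same argument bounds the size of an exact ensemble and gives the general connected-support result of [6] (Section 4).

All proofs are in the supplementary material.

## 2 Background and Related Work

### 2.1 Generative networks

A generator is a continuous function $G:\mathbb R^\ell\to\mathbb R^p$. Its input $z$ has distribution $P_z$, and its output has distribution $P_G(A)=P_z(G^{-1}(A))$. As in [3], $P_z$ has the same null sets as Lebesgue measure; a standard Gaussian is the usual example. We use only two facts about the latent space.

- **(F1)** Two nonempty open sets that cover the latent space intersect.
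- **(F2)** Every nonempty open subset of the latent space has positive probability.

Fact (F1) is the connectedness of $\mathbb R^\ell$, written out. Both facts are standard, and we verify them in the supplementary material.

### 2.2 Earlier proofs of the obstruction

**Disconnected preimages.** The proof in [3] shows that the data set is disconnected, infers that its preimage under $G$ is disconnected, and applies (F2) to the complement of that preimage. We keep this use of (F2). The inference about the preimage is where the exception is lost, since a constant map can pull a disconnected set back to all of $\mathbb R^\ell$. The first step also asserts that disjoint closed sets are a positive distance apart. This fails for a branch of a hyperbola and its asymptote, although the conclusion of that step is correct.

**Connected images and supports.** Khayatkhoei, Elgammal, and Singh [4] observed that a continuous generator preserves connectedness and therefore cannot model disjoint manifolds. Tanielian et al. [5, Lemma 1] state that $P_G$ has connected support when $G$ is Lipschitz and $P_z$ is Gaussian. Brown et al. [6, Proposition 1] prove this in general topological spaces by identifying the support with the closure of an image. The closest work to ours is that of Fall, Diop, and Daoudi [7, Appendix I.3]. They suppose that an exact generator exists and reach a contradiction because its connected image is confined to one of two closed sets.

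**Quantitative bounds.** For Lipschitz generators with Gaussian inputs, Gaussian isoperimetry bounds the mass placed between separated modes from below [5, 8]. These results need stronger hypotheses and deeper tools, and we do not reprove them.

## 3 A continuous generative network either collapses or leaves the data

The results in this section do not depend on the architecture of the network or on how it is trained.

### 3.1 Data model and collapsed generators

**Definition 1 (Disconnected data).** The data lie in $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_K$, where $K\ge2$ and the *components* $\mathcal X_k\subset\mathbb R^p$ are nonempty, closed, and pairwise disjoint. The data distribution $P_{\mathcal X}$ satisfies $P_{\mathcal X}(\mathcal X)=1$.

This is the model of [3], except that we do not require the components to be connected. They may be unbounded, and the distance between them may be zero.

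**Definition 2 (Collapse).** A generator is *collapsed* if all of its values lie in a single component $\mathcal X_k$.

A generator that reaches two different components is not collapsed. This includes every generator whose image contains $\mathcal X$, which is the setting of [3, Section 3.3].

### 3.2 The error event is the overlap of two open sets

**Theorem 1.** *Under Definition 1, a continuous generator $G$ satisfies*
$$P_G(\mathbb R^p\setminus\mathcal X)>0$$
*if and only if it is not collapsed.*

The reason is the identity
$$\{z: G(z)\notin\mathcal X\}=\{z:G(z)\notin\mathcal X_1\}\;\cap\;\{z:G(z)\notin\mathcal X_2\cup\dots\cup\mathcal X_K\}.$$
The two sets on the right are open, and they cover the latent space. If $G$ is not collapsed, the components can be numbered so that neither set is empty. Then (F1) and (F2) finish the proof.

Collapse does not help a generator learn the data, because it drops all other components. Hence the next result, which is Corollary 1 of [3], has no exceptional generators.

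**Corollary 1.** *Suppose that $P_{\mathcal X}$ gives positive mass to at least two components. Then $d(P_G,P_{\mathcal X})>0$ for every continuous generator $G$ and every metric $d$ on distributions.*

The assumption on $P_{\mathcal X}$ is implicit in [3]. Without it, $P_{\mathcal X}$ could be a point mass, which a constant generator reproduces.

The probability in Theorem 1 has no positive lower bound that is uniform in $G$. For example, let $\mathcal X_1=\{0\}$, $\mathcal X_2=\{1\}$, and $G_n(z)=\min\{1,\max\{0,nz\}\}$ on $\mathbb R$. The error probability is $P_z(0<z<1/n)$, which tends to zero.

### 3.3 The proof uses only what the theorem requires

Table 1 lists what each route needs in addition to (F1), (F2), and the definition of continuity.

| Route | Additional results |
|---|---|
| Preimages [3] | $\mathcal X$ is disconnected; $G^{-1}(\mathcal X)$ is disconnected (true only under a further hypothesis) |
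| Supports [6] | the support of $P_G$ is the closure of an image; continuous images of connected sets are connected; closures of connected sets are connected |
| Images [7] | continuous images of connected sets are connected; a connected subset of the union of two disjoint closed sets lies in one of them |
| This paper | none |

*Table 1: Auxiliary results used by each proof.*

The omitted lemmas are not hidden elsewhere in our argument. Pulling two sets back through $G$ is the textbook way to prove that continuous images of connected sets are connected [9, Theorem 4.22], and we borrow that idea. When the two sets are the complements above, their overlap is already the event that we want. Nothing has to be carried to the data space and back, and no relative topology is needed.

Neither of the two remaining facts can be weakened.

**Proposition 1.** *Replace $\mathbb R^\ell$ by a metric space $Z$ with a Borel probability measure $P_z$. Theorem 1 holds for all data as in Definition 1 and all continuous generators on $Z$ if and only if $(Z,P_z)$ satisfies (F1) and (F2).*

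Thus any assumptions on a metric latent space that yield the theorem must imply both facts. Proposition 1 also extends the theorem to a uniform latent vector on a cube, and to positive densities on connected manifolds as in [7].

## 4 Ensembles and general latent spaces

### 4.1 An exact ensemble needs a generator for each component

An ensemble chooses one of $M$ continuous generators $G_m$, with probabilities $\pi_m>0$, and samples from it. The following count is discussed informally in [4].

**Corollary 2.** *Suppose that $P_{\mathcal X}$ gives positive mass to all $K$ components and that $\sum_{m=1}^M\pi_mP_{G_m}=P_{\mathcal X}$. Then every $G_m$ is collapsed, and $M\ge K$.*

In particular, the ensembles of [3], which use one generator per component, are as small as an exact ensemble can be.

### 4.2 Relation to connected supports

The *support* of a Borel measure is the closed set of points all of whose open neighborhoods have positive measure. The same two open sets give the general result of Brown et al., without their support formula or a lemma about closures.

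**Proposition 2** ([6, Proposition 1]). *Let $G:Z\to Y$ be a continuous map between topological spaces. Let $P_z$ be a Borel probability measure on $Z$ whose support $S$ is connected and satisfies $P_z(S)=1$. Then the support of $P_G$ is connected.*

# Supplementary Material

## A Proofs

**Proof of Theorem 1.** A collapsed generator never leaves $\mathcal X$, so suppose that $G$ is not collapsed. The point $G(0)$ lies in at most one component. Number the components so that it lies in none of $\mathcal X_2,\dots,\mathcal X_K$, and set
$$U=\{z:G(z)\notin\mathcal X_1\},\qquad V=\{z:G(z)\notin\mathcal X_2\cup\dots\cup\mathcal X_K\}.$$
These sets are open because $G$ is continuous and the components are closed. They cover $\mathbb R^\ell$ because the components are disjoint. They are nonempty because $G$ is not collapsed and $0\in V$. So the open set $U\cap V=\{z:G(z)\notin\mathcal X\}$ is nonempty by (F1), and it has positive probability by (F2). ∎

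**Proof of Corollary 1.** If $G$ is not collapsed, Theorem 1 gives $P_G(\mathcal X)<1=P_{\mathcal X}(\mathcal X)$. If $G$ is collapsed into $\mathcal X_k$, then $P_G(\mathcal X_k)=1>P_{\mathcal X}(\mathcal X_k)$. In both cases $P_G\ne P_{\mathcal X}$, so their distance is positive. ∎

**Proof of Proposition 1.** If (F1) and (F2) hold, the proof of Theorem 1 applies with any point of $Z$ in place of $0$. For the converse, take $p=1$, $\mathcal X_1=\{0\}$, and $\mathcal X_2=\{1\}$. It suffices to find a continuous $G$ that takes both values $0$ and $1$ and has $P_G(\mathcal X)=1$.

If (F1) fails, $Z$ is the union of two disjoint nonempty open sets. The indicator function of either one is such a $G$.

If (F2) fails, let $W$ be a nonempty open null set and pick $w\in W$. The closed set $Z\setminus W$ has probability one, so it is nonempty, and
$$G(z)=\frac{\operatorname{dist}(z,Z\setminus W)}{\operatorname{dist}(w,Z\setminus W)}$$
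is well defined and continuous. It equals $1$ at $w$ and equals $0$ on $Z\setminus W$, hence almost surely. ∎

**Proof of Corollary 2.** The mixture gives no mass to $\mathbb R^p\setminus\mathcal X$. Since every $\pi_m$ is positive, no $P_{G_m}$ does either. By Theorem 1, each $G_m$ is collapsed and therefore gives mass to only one component. All $K$ components receive mass, so $M\ge K$. ∎

**Proof of Proposition 2.** Suppose that the support of $P_G$ is the union of disjoint nonempty closed sets $A$ and $B$. The sets
$$U=\{z\in S:G(z)\notin A\},\qquad V=\{z\in S:G(z)\notin B\}$$
are open in $S$ and cover $S$. Since $Y\setminus A$ is an open neighborhood of a point of $B$ and $P_z(S)=1$, we have $P_z(U)=P_G(Y\setminus A)>0$. Thus $U$ is nonempty, and by symmetry so is $V$.

As $S$ is connected, there is a point $z\in U\cap V$. Then $G(z)$ lies outside the support of $P_G$, so it has an open neighborhood $N$ with $P_G(N)=0$. The set $G^{-1}(N)$ is an open null neighborhood of $z$, which contradicts $z\in S$. ∎

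## B The two facts about the latent space

Every route in Table 1 relies on these standard facts. We include their proofs so that the paper is self-contained.

**Proof of (F1).** Suppose that disjoint open sets $U\ni u$ and $V\ni v$ cover $\mathbb R^\ell$. Let $z_t=(1-t)u+tv$ and $s=\sup\{t\in[0,1]:z_t\in U\}$. The set $U=\mathbb R^\ell\setminus V$ is closed, so $z_s\in U$ and hence $s<1$. It is also open, so $z_t\in U$ for some $t\in(s,1]$. This contradicts the definition of $s$. ∎

**Proof of (F2).** A nonempty open set contains a cube of positive volume. It is therefore not null for Lebesgue measure, and so not null for $P_z$. ∎
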